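# Line Collapse without Labels: Contrastive Embeddings Color Random Graphs Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate $k$-coloring asks for a $k$-coloring with as few monochromatic edges as possible. Le, Zhao and Weber relax it by embedding vertices as lines and pushing adjacent lines toward orthogonality. They show that their contrastive loss collapses the embedding onto orthogonal prototypes when a proper coloring is supplied as supervision. We show that on sparse random graphs collapse needs no supervision. For large $k$, temperature at least one, and average degree above $(2+\varepsilon)k\ln k$, the minimum of the normalized label-free loss in dimension $k$ is asymptotically the optimal fraction of monochromatic edges. Every near-minimizer is close to $k$ orthogonal lines and rounds to an asymptotically optimal coloring. The constant $2$ is sharp. The main tool is a Chernoff inequality for squared inner products that has the optimal leading constant and holds simultaneously for all embeddings in all dimensions. It also turns approximate orthogonality into colorability certificates for random graphs.

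## 1 Introduction

A $k$-coloring assigns one of $k$ orthogonal lines in $\mathbb R^k$ to each vertex of a graph. Allowing arbitrary lines, and penalizing the overlap of adjacent ones, gives a continuous objective on which a neural network can be trained. Le, Zhao and Weber [13] build a coloring pipeline on this idea. Given a proper coloring and enough dimensions, the minimizers of their absolute-value InfoNCE loss put each color class on one line and adjacent classes on orthogonal lines.

That analysis starts from a solution of the coloring problem. It does not apply when the graph has no proper $k$-coloring, which is when approximate coloring matters most. In that case an embedding might lower its loss by using a continuum of lines, and then say nothing about colorings. This happens in the worst case: for $4\mid k$, the orthogonality graph on $\{\pm1\}^k$ has zero loss in dimension $k$ but chromatic number exponential in $k$ [8].

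We show that random graphs behave differently. Arbitrary lines give no first-order advantage over colors, and the prototype geometry emerges from the edges alone.

### 1.1 Contribution of this paper

We study the following question.

> If no coloring is supplied, does minimizing the contrastive loss still produce line prototypes, and is the resulting coloring optimal?

For sparse random graphs and large $k$, the answer has three parts.

1. We prove a Chernoff inequality for the squared overlaps along the edges, uniformly over embeddings chosen after the graph is seen (Theorem 1). A vector of any dimension is charged $\ln k$ nats, the same as a choice among $k$ colors.
2. Above degree $2k\ln k$, the label-free loss has asymptotically the same minimum as the coloring problem. All its near-minimizers collapse and decode to near-optimal colorings (Theorem 2). Below that degree, some global minimizers do not collapse (Theorem 3).
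3. In any dimension, small edge overlaps certify the existence of a good coloring whose number of colors is the embedding's effective dimension (Corollary 1).

### 1.2 Related works

The closest work is [13], whose collapse theorem, like neural collapse in classification [15], is driven by labels. Its certificate bounds the Lovász number $\vartheta(\overline G)$. On a random graph of average degree $\Delta$, that number has order $\sqrt\Delta$ [6], whereas $\chi(G)\sim\Delta/(2\ln\Delta)$ [1]. The semidefinite relaxation of Max-$k$-Cut on random graphs is studied in [7]. Le and Weber [12] show that coloring defects and continuous-spin energies each transfer across graph sizes. Our concern is how the two compare.

For exactly orthogonal embeddings, Alon et al. [2], building on [10], show that the least dimension has order $\chi(G)$ when the degree is polynomial in $n$. Their method counts zero patterns, so it does not address positive loss. On the discrete side, the rate function used below appears in the first-moment bound of Kang and McDiarmid for improper colorings [11].

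The matrix Chernoff bound [16] controls the best response of one vertex when the other vectors are independent of the graph. Theorem 1 lets all vertices respond at once. Its proof uses entropy-constrained quantization [5], sign sketches [4], and a counting inequality of the kind used in [3]. Choosing approximations by a penalized optimization is in the spirit of van Handel's interpolation method [17] and Liu's rate-distortion approach to chaining [14].

## 2 Setup

Let $G=([n],E)\sim G(n,\Delta/n)$, with degrees $d_v$. The parameters $k$ and $\Delta$ are fixed, and *with high probability* (w.h.p.) refers to $n\to\infty$. For a function $g$ on pairs of vertices, symmetric in the second case, write
$$
P[g]=\frac1{n^2}\sum_{v,w}g(v,w),\qquad Q[g]=\frac2{\Delta n}\sum_{vw\in E}g(v,w).
$$
We identify events with their indicators. The total mass of $Q$ tends to $1$ in probability. For $c:[n]\to[k]$, let $\mathrm{Mono}(c)=Q[c(v)=c(w)]$, and let $\mathrm{OPT}_k=\min_c\mathrm{Mono}(c)$.

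**Embeddings.** An embedding $h$ maps $[n]$ to the unit ball of some $\mathbb R^d$. Its Gram kernel is $K(v,w)=\langle h_v,h_w\rangle$. With $\Sigma=\frac1n\sum_vh_vh_v^\top$,
$$
P[K^2]=\|\Sigma\|_F^2\ge(\operatorname{tr}\Sigma)^2/d. \tag{1}
$$
A unit-norm embedding has *effective dimension* $k_{\rm eff}=1/P[K^2]\le d$.

**Edge losses.** Put $L_{\rm abs}(h)=Q[|K|]$ and $L_{\rm sq}(h)=Q[K^2]$. Both equal $\mathrm{Mono}(c)$ when $h_v=e_{c(v)}$.

**Label-free InfoNCE.** Take the absolute-value loss of [13] and let each vertex be its own only positive. With $\omega=e^{1/\tau}$, the loss is
$$
\ell_\tau(h)=-\frac1n\sum_v\frac{\omega}{\omega+\sum_{w\sim v}e^{|K(v,w)|/\tau}}.
$$
Subtract its lower bound $-\frac1n\sum_v\omega/(\omega+d_v)$ and multiply by $\Delta/(\omega(\omega-1))$. This preserves the minimizers and gives
$$
L_\tau(h)=\frac1n\sum_v\frac{\Delta S_v}{(\omega+d_v)(\omega+d_v+(\omega-1)S_v)},\qquad S_v=\sum_{w\sim v}\varphi(|K(v,w)|), \tag{2}
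$$
where $\varphi(s)=(e^{s/\tau}-1)/(\omega-1)$. For $L_{\rm abs}$ we set $\varphi(s)=s$.

For $L_{\rm abs}$ and for $\tau\ge1$ we have $\varphi''\le1.6$ on $[0,1]$. Then $\varphi(s)-s^2-s(1-s)/5$ is concave and vanishes at both endpoints, so
$$
\varphi(s)\ge s^2+\tfrac1{10}(s^2-s^4)\qquad(0\le s\le1). \tag{3}
$$

**The limiting value.** Let $\beta=\Delta/(2k\ln k)$ and $I(y)=1-y+y\ln y$. For $\beta>1$, define $y(\beta)\in(0,1)$ by
$$
\beta\, I(y(\beta))=1.
$$
This function increases from $0$ to $1$ as $\beta$ runs over $(1,\infty)$.

## 3 A uniform Chernoff inequality for embeddings

We first ask how far an embedding can make its overlaps on edges differ from its overlaps on random pairs. The proofs are in Appendix B.

**Theorem 1.** *For every $\varepsilon>0$ and $\Lambda\ge1$ there is $k_0$ such that the following holds w.h.p. whenever $k\ge k_0$ and $\Delta\ge k\ln k$. For every embedding, in every dimension, and every measurable $\theta:[0,1]\to[-\Lambda,\Lambda]$,*
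$$
\int_0^1\Big(\theta(u)\,Q[K^2>u]-(e^{\theta(u)}-1)\,P[K^2>u]\Big)du\le\frac{2\ln k}{\Delta}+\varepsilon\Big(P[K^2]+\frac1k\Big). \tag{4}
$$

For constant $\theta$, the left side is $\theta Q[K^2]-(e^\theta-1)P[K^2]$. Up to its error term, (4) is then the bound that Chernoff's inequality and a union bound give for the $k^n$ colorings. The next result shows that colorings attain it asymptotically at $\theta=\ln y(\beta)$, so the constant $2$ cannot be lowered.

**Proposition 1.** *For all large $k$ and all $\beta>1$, w.h.p.*
$$
\mathrm{OPT}_k\le\frac1k\Big(y(\beta)+4\sqrt{\ln\ln k/\ln k}\Big).
$$

The proof of Theorem 1 clusters the embedding at every resolution, with a penalty on entropy. Deciding whether $K^2>u$ may take far more than $\ln k$ nats per vertex for an individual $u$. Averaged over $u$, it takes at most $(1+o(1))\ln k$.

## 4 Global minima of the label-free loss

We now determine the minimum in dimension $k$ and the geometry of the embeddings that approach it. The proofs are in Appendix C.

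**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $k_0$ such that the following holds w.h.p. whenever $k\ge k_0$ and $\Delta\ge(2+\varepsilon)k\ln k$. Let $L$ be $L_{\rm abs}$, or $L_\tau$ with $\tau\ge1$. Let $L^\star$ be its minimum over unit-norm embeddings in $\mathbb R^k$.*

1. *Both $L^\star$ and $\mathrm{OPT}_k$ lie between $(1-\varepsilon)y(\beta)/k$ and $(1+\varepsilon)y(\beta)/k$.*
2. *For every unit-norm $h$ in $\mathbb R^k$ with $L(h)\le(1+\delta)L^\star$, there are an orthonormal basis $q_1,\dots,q_k$, signs $s_v$, and a coloring $c:[n]\to[k]$ such that*
$$
\frac1n\sum_v\|h_v-s_vq_{c(v)}\|^2\le\varepsilon,\qquad \mathrm{Mono}(c)\le(1+\varepsilon)\,\mathrm{OPT}_k.
$$

The decoder in the proof gives each vertex near a prototype that prototype's color, and colors the remaining vertices greedily. No labels or equitability assumption are used. The degree condition is sharp.

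**Theorem 3.** *Let $\varepsilon\in(0,1)$, let $k$ be large in terms of $\varepsilon$, and let $\Delta\le(2-\varepsilon)k\ln k$. W.h.p. some unit-norm $h$ in $\mathbb R^k$ has $K=0$ on every edge, and yet every orthonormal basis satisfies*
$$
\frac1n\sum_v\min_{i,\pm}\|h_v\pm q_i\|^2\ge\frac{\varepsilon}{2000}.
$$

**Remark 1.** Some restriction on $\tau$ is needed. For even $k$, split $\mathbb R^k$ into orthogonal planes and take four equally spaced lines in each. Assigning these lines independently and uniformly gives expected $L_\tau$ at most $(\frac12+\varphi(2^{-1/2})+o(1))/k$ as $k\to\infty$. At $\tau=0.3$ this is below $0.86/k$, which beats every coloring when $\beta$ is large.

## 5 Colorability certificates from approximate orthogonality

An encoder may have many more output coordinates than there are colors. Since Theorem 1 is dimension-free, only the effective dimension matters. The proof is in Appendix D.

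**Corollary 1.** *For every $\varepsilon>0$ there are $k_0,\Delta_0$ and $\delta>0$ such that each statement below holds w.h.p., simultaneously for all unit-norm embeddings in all dimensions.*

1. *For $k\ge k_0$ and any $\Delta>0$: if $k_{\rm eff}\le k$, then $\mathrm{OPT}_k\le L_{\rm sq}(h)+\varepsilon/k$.*
2. *For $\Delta\ge\Delta_0$: if $L_{\rm sq}(h)\le\delta/k_{\rm eff}$, then $\chi(G)\le(1+\varepsilon)k_{\rm eff}$.*

The hypotheses involve two averages of the Gram matrix. They require neither a handle nor a bound on every edge. Unlike a $\vartheta$ certificate, the conclusion concerns colorings themselves, but it is valid only for typical graphs.

## 6 Discussion and Conclusion

On sparse random graphs, the relaxation of colors to lines is asymptotically lossless. Collapse is forced once the degree passes $2k\ln k$, which is the $k$-colorability threshold to first order. The prototype geometry of [13] therefore arises there without supervision.

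**Limitations and future work.** The results are asymptotic in $k$, and the proofs give no practical value of $k_0$. They describe near-minimizers and do not assert that training finds one. It remains open whether exact minimizers place most vertices exactly on the prototypes, and what loss a bounded-depth GNN can reach.

## References

[1] D. Achlioptas, A. Naor. The two possible values of the chromatic number of a random graph. *Ann. of Math.* 162, 2005.

[2] N. Alon, I. Balla, L. Gishboliner, A. Mond, F. Mousset. The minrank of random graphs over arbitrary fields. arXiv:1809.01873.

[3] Á. Backhausz, B. Szegedy. On large-girth regular graphs and random processes on trees. *Random Structures Algorithms* 53, 2018.

[4] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[5] P. Chou, T. Lookabaugh, R. Gray. Entropy-constrained vector quantization. *IEEE Trans. Acoust. Speech Signal Process.* 37, 1989.

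[6] A. Coja-Oghlan. The Lovász number of random graphs. *Combin. Probab. Comput.* 14, 2005.

[7] A. Coja-Oghlan, C. Moore, V. Sanwalani. MAX $k$-CUT and approximating the chromatic number of random graphs. *Random Structures Algorithms* 28, 2006.

[8] P. Frankl, V. Rödl. Forbidden intersections. *Trans. Amer. Math. Soc.* 300, 1987.

[9] A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.

[10] A. Golovnev, O. Regev, O. Weinstein. The minrank of random graphs. *IEEE Trans. Inform. Theory* 64, 2018.

[11] R. Kang, C. McDiarmid. The $t$-improper chromatic number of random graphs. arXiv:0809.4726.

[12] T. Le, M. Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069.

[13] T. Le, T. Zhao, M. Weber. Contrastive neural algorithmic reasoning for graph coloring. arXiv:2606.03923.

[14] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

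[15] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117, 2020.

[16] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[17] R. van Handel. Chaining, interpolation, and convexity. *J. Eur. Math. Soc.* 20, 2018.

## A Short preliminaries on sparse random graphs

We use two known facts.

**(F1)** If $\Delta<2(k-1)\ln(k-1)$, then w.h.p. $\chi(G)\le k$ [1].

**(F2)** Call $v$ *atypical* if $|d_v-\Delta|>\Delta^{3/4}$. For large $\Delta$, w.h.p. there are at most $n/\Delta^2$ atypical vertices, and their degrees sum to at most $n$. This follows from Poisson tail bounds and the convergence of the degree distribution and its mean.

For a partition $\mathcal F$ of $[n]$, let $H(\mathcal F)$ be the entropy, in nats, of the cell of a uniform vertex.

**Lemma 1.** *Fix $M$ and $\Delta$. W.h.p. $Q[1]\le2$, and the following holds. For every partition $\mathcal F$ with at most $M$ cells, and every symmetric $g$ with $|g|\le M$ that depends only on the cells of its arguments,*
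$$
Q[g]\le P[e^g-1]+\frac{2(H(\mathcal F)+1)}\Delta .
$$

*Proof.* For fixed $\mathcal F$ and $g$, independence of the edges gives
$$
\mathbb E\exp\Big(\frac{\Delta n}2Q[g]\Big)\le\exp\Big(\frac{\Delta n}2P[e^g-1]+\frac\Delta2\Big).
$$
At most $e^{nH(\mathcal F)}$ labelings have the same cell sizes as $\mathcal F$, and there are at most $(n+1)^M$ lists of sizes. By Markov's inequality, the claim with $H+\frac12$ in place of $H+1$ holds w.h.p. for all partitions and all tables of values of $g$ in a fixed finite set. A sufficiently fine net of such tables, independent of $n$, gives the claim. ∎

## B Proofs for the uniform Chernoff inequality

In B.1–B.4 we work on the event of Lemma 1, with $M\ge k^4$ large in terms of $k$. Fix $\eta\in(0,1/100)$, to be chosen at the end, and take $k$ large in terms of $\eta$ and $\Lambda$. The letters $c,C$ denote positive absolute constants, and $C_\eta$ depends only on $\eta$.

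### B.1 Discretization and clustering

We may assume that $h$ takes at most $M$ values. To see this, apply a matrix with $d_0$ rows and independent $N(0,1/d_0)$ entries, and project the resulting vectors onto the unit ball. Each inner product changes by $O(d_0^{-1/2})$ in expectation. Take $d_0$ large in terms of $k$, fix a good realization, and round to a fine net of the ball. The new kernel $K'$ satisfies $(P+Q)[|K-K'|]\le k^{-3}$. Both sides of (4) change by $O(e^\Lambda k^{-3})$, which the error term absorbs.

All partitions below have cells that are unions of level sets of $h$, so Lemma 1 applies to them. Put
$$
\sigma=P[K^2]+1/k,\qquad U=[k^{-2},1],\qquad t_j=(1+\eta)^j\ln k\quad(j\ge0).
$$
Let $\mathcal F_{-1}$ be the trivial partition. Let $\mathcal F_j$ be a refinement of $\mathcal F_{j-1}$ that minimizes
$$
H(\mathcal F)+\frac{t_j}n\sum_v\|h_v-(\text{mean of $h$ on the cell of }v)\|^2.
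$$
Write $h^j_v$ for the cell mean, $K_j$ for its kernel, $H_j=H(\mathcal F_j)$, and $m_j=\frac1n\sum_v\|h_v^j-h_v^{j-1}\|^2$. The $h^j$ form a martingale, so $\sum_jm_j\le1$.

**Lemma 2.**

1. $H_j\le\sum_{i\le j}t_im_i$.
2. *If $v$ is uniform in a cell of $\mathcal F_j$, $\|x\|\le1$ and $s>0$, then $\Pr(|\langle h_v-h_v^j,x\rangle|\ge s)\le6e^{-t_js^2}$.*
3. *If $j(u)$ is measurable and $ut_{j(u)}\le T$ on $U$, then $\int_UH_{j(u)}\,du\le T$.*

*Proof.* Comparing $\mathcal F_j$ with $\mathcal F_{j-1}$ gives $H_j-H_{j-1}\le t_jm_j$, which proves part 1.

For part 2, suppose that a fraction $p>0$ of the cell has $\langle h_v-h^j_v,x\rangle\ge s$, and split off this subset. Per unit mass of the cell, the entropy rises by at most $p\ln(e/p)$, and the squared error falls by at least $ps^2$. Minimality gives $t_js^2\le\ln(e/p)$, so $p\le e^{1-t_js^2}$. The same applies to $-x$.

For part 3, $j(u)\ge i$ implies $u\le T/t_i$. By part 1, the integral is at most $\sum_it_im_i\cdot T/t_i\le T$. ∎

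Applying part 2 to each endpoint of a pair gives
$$
P[|K-K_j|\ge s]\le12e^{-t_js^2/4}. \tag{5}
$$

### B.2 Approximation on random pairs

For $u\in U$, let $j(u)$ be the least $j$ with $ut_j\ge(1+6\eta)\ln k$. Then $j(u)\ge1$ and $ut_{j(u)}\le(1+8\eta)\ln k$, so
$$
\int_UH_{j(u)}\,du\le(1+8\eta)\ln k. \tag{6}
$$
Write $a=\sqrt u$ and $j=j(u)$, and define
$$
B_u=\{\max(|K|,|K_j|)>a\ \text{ and }\ |K-K_j|>2\eta a\}.
$$
The next lemma is the source of the sharp constant.

**Lemma 3.** $P[B_u]\le12\eta^{-2}k^{-\eta^2}\sigma/u$.

*Proof.* Let $K^\circ(v,w)=\langle h_v^j,h_w\rangle$. Consider the two steps $K_j\to K^\circ$ and $K^\circ\to K$. Call a step *bad* if one of the following holds:

- (i) its increment has absolute value at least $(1-2\eta)a$;
- (ii) its starting value and its increment both exceed $\eta a$ in absolute value.

For the first step condition on both cells. For the second, condition on $w$ and the cell of $v$. In each case the starting value is fixed and Lemma 2(2) applies to the increment. Since $(1+6\eta)(1-2\eta)^2\ge1+\eta$, event (i) has probability at most $6k^{-1-\eta}$.

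The starting value is a conditional expectation of $K$, so it exceeds $\eta a$ in absolute value with probability at most $P[K^2]/(\eta^2u)$. Hence (ii) has probability at most $6k^{-\eta^2}P[K^2]/(\eta^2u)$. Summing over both steps gives at most the stated bound.

Suppose neither step is bad. If $|K|>a$, then $|K^\circ|>2\eta a$ because (i) fails, and then $|K-K^\circ|\le\eta a$ because (ii) fails. So $|K^\circ|>(1-\eta)a$. The same reasoning gives $|K_j|>\eta a$ and $|K^\circ-K_j|\le\eta a$. If instead $|K_j|>a$, the failure of (ii) bounds the first increment by $\eta a$, and then the second. In either case $B_u$ does not occur. ∎

### B.3 Approximation on edges

A set of small $P$-measure can still contain many edges, because $h$ depends on $G$. We control this using a finer partition.

**Lemma 4.** *There is a measurable index $l(u)$ on $U$ with $100\eta^{-2}\ln k\le ut_{l(u)}\le C_\eta\ln k$ and*
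$$
\int_UQ\big[|K-K_{l(u)}|>\eta\sqrt u\big]\,du\le\eta/k.
$$

*Proof.* **Sketches.** Fix $t\ge1$ and independent standard Gaussian vectors $\gamma_i$. The sketch of a vector $z$ with $\|z\|\le2$ is the string of signs of $\langle\gamma_i,z\rangle$ for $i\le N(z)=\lfloor t\|z\|^2\rfloor$. Put $r(z)=\sqrt{N(z)/t}$, so that $0\le\|z\|-r(z)\le t^{-1/2}$.

Estimate $\langle z,z'\rangle$ by $r(z)r(z')\cos(\pi f)$, where $f$ is the fraction of disagreements in the first $\min(N(z),N(z'))$ positions. Use $0$ if either sketch is empty. If $\alpha$ is the angle between the vectors, each position disagrees with probability $\alpha/\pi$. The error is at most
$$
4t^{-1/2}+\pi r(z)r(z')\,|f-\alpha/\pi|.
$$
By Hoeffding's inequality, the second term exceeds $s$ with probability at most $2e^{-ts^2/(2\pi^2)}$. Therefore
$$
\Pr(|\text{error}|\ge s)\le Ce^{-cts^2}. \tag{7}
$$
Also, a random binary string of mean length $\bar N$ has entropy at most $2\bar N+1$. This follows by comparison with the weights $e^{-2\cdot\text{length}}$, whose sum is less than $e$.

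**One block of scales.** Choose an integer $J=J(\eta)$ so that $\kappa=(1+\eta)^J\ge4$ is large. Let $\mathcal I$ consist of the multiples $0,J,2J,\dots$, up to and including the first $l$ with $t_l\ge k^3$. Then $|\mathcal I|\le4\ln k/\ln\kappa$. Let $l^+$ be the successor of $l$ in $\mathcal I$. For the last element put $l^+=\infty$, with $h^\infty=h$.

Fix $l\in\mathcal I$ and write $t=t_l$. Set $D_v=h_v^{l^+}-h_v^l$ and $\bar m_l=\frac1n\sum_v\|D_v\|^2$. Then
$$
Z_l:=K_{l^+}-K_l=\langle D_v,h^l_w\rangle+\langle h_v^l,D_w\rangle+\langle D_v,D_w\rangle.
$$
Let $\widehat Z$ be the sum of the three sketch estimates. It is symmetric and bounded by $12$. It is determined by the partition that records the $\mathcal F_l$-cell of $v$ and the sketch of $D_v$. This partition has entropy at most $H_l+2t\bar m_l+1$.

By (5) and (7), $\mathbb E\,P[|\widehat Z|\ge s]\le Ce^{-cts^2}$, where $\mathbb E$ averages over the Gaussians. With this value of $c$, and a large absolute constant $C_0\ge7$, define
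$$
b_l=\sqrt{C_0\ln k/t_l},\qquad g=\tfrac c4\,t\widehat Z^2\,\mathbf 1\{|\widehat Z|>b_l/2\}.
$$
Then $|g|\le k^4$, and
$$
\mathbb E\,P[e^g-1]\le e^{-ctb_l^2/16}\,\mathbb E\,P\big[e^{ct\widehat Z^2/2}\big]\le k^{-5}.
$$
On any fixed pair with $|Z_l|>b_l$, (7) gives $|\widehat Z|>|Z_l|/2$ with probability at least $1/2$. Apply Lemma 1 for each realization of the Gaussians, and average. This yields
$$
Q\big[Z_l^2\mathbf 1\{|Z_l|>b_l\}\big]\le C\Big(k^{-5}+\frac{(H_l+1)/t_l+\bar m_l}{\Delta}\Big). \tag{8}
$$

**Summing the blocks.** We have $\sum_{l\in\mathcal I}\bar m_l\le1$. Lemma 2(1) and $\kappa\ge4$ give $\sum_{l\in\mathcal I}(H_l+1)/t_l\le3$. Put $R=\sum_{l\in\mathcal I}|Z_l|\mathbf 1\{|Z_l|>b_l\}$. By Cauchy–Schwarz, (8), and $\Delta\ge k\ln k$,
$$
Q[R^2]\le C|\mathcal I|\big(|\mathcal I|k^{-5}+1/\Delta\big)\le\frac{C}{k\ln\kappa}.
$$
The $b_l$ decrease by a factor of at least $2$ per block, so $|K-K_l|\le2b_l+R$ for all $l\in\mathcal I$.

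Let $l(u)$ be the least $l\in\mathcal I$ with $b_l\le\eta\sqrt u/4$. It exists because $u\ge k^{-2}$, and
$$
16C_0\eta^{-2}\ln k\le ut_{l(u)}\le16\kappa C_0\eta^{-2}\ln k.
$$
If $|K-K_{l(u)}|>\eta\sqrt u$, then $u<4R^2/\eta^2$. The integral in the lemma is thus at most $4Q[R^2]/\eta^2$. This is at most $\eta/k$ when $\kappa$ is large in terms of $\eta$. ∎

### B.4 Proof of Theorem 1

Write $a=\sqrt u$, $j=j(u)$ and $l=l(u)$, and note that $l\ge j$. The event
$$
B'_u=\{|K_l|>(1+\eta)a\ \text{ or }\ |K_j|>a\}\cap\{|K_l-K_j|>3\eta a\}
$$
is determined by $\mathcal F_l$. It is contained in $B_u\cup\{|K-K_l|>\eta a\}$. Lemma 3 and (5) give $P[B_u']\le C_\eta k^{-\eta^2}\sigma/u$. Lemma 1 with $g=\frac12\eta^2(\ln k)\mathbf 1_{B'_u}$ gives
$$
Q[B_u']\le\frac{C_\eta}{\ln k}\Big(\frac{k^{-\eta^2/2}\sigma}u+\frac{H_{l(u)}+1}\Delta\Big).
$$
By Lemma 2(3), $\int_UQ[B'_u]\,du\le C_\eta(k^{-\eta^2/2}\sigma+1/\Delta)\le\eta\sigma$. Lemma 3 also gives $\int_UP[B_u]\,du\le\eta\sigma$.

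Let $A_u$ be the event that exactly one of $K^2$ and $K_j^2$ exceeds $u$. On $A_u\setminus B_u$ we have $\big||K|-a\big|\le5\eta a$. The same holds on $A_u$ outside $B_u'\cup\{|K-K_l|>\eta a\}$. For a fixed pair, the set of $u$ satisfying this inequality has length at most $21\eta K^2$. Using the first exceptional set for $P$, and the second together with Lemma 4 for $Q$, we obtain
$$
\int_U(P+Q)[A_u]\,du\le21\eta\,(P[K^2]+Q[K^2])+3\eta\sigma. \tag{9}
$$

Apply Lemma 1 to $g=\theta(u)\mathbf 1\{K_{j(u)}^2>u\}$ and integrate over $U$ using (6). Replace $K_{j(u)}$ by $K$ using (9). The range $u<k^{-2}$ contributes at most $3e^\Lambda k^{-2}$. The left side of (4) is therefore at most
$$
\frac{2\ln k}\Delta+50e^\Lambda\eta\,(\sigma+Q[K^2]).
$$
If $50e^\Lambda\eta\le\frac12$, the choice $\theta\equiv1$ shows that $Q[K^2]\le5\sigma$. For every $\theta$ the error is then at most $300e^\Lambda\eta\sigma$. Taking $\eta$ small in terms of $\varepsilon$ and $\Lambda$ finishes the proof. ∎

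### B.5 Proof of Proposition 1

Following Frieze's strategy [9], we combine a weak second-moment bound with concentration. Write $y=y(\beta)$. We may assume $k\mid n$, since removing fewer than $k$ vertices affects $o(n)$ edges w.h.p.

Place an independent Poisson number of edges, of mean $\Delta/(2n)$, on each ordered pair of vertices, and count loops as monochromatic. This multigraph can be coupled with $G$ so that the expected number of edges of $G$ missing from it is $O(1)$. Let $Z$ be its least number of monochromatic edges over colorings with $k$ equal classes.

**First moment.** Each class spans a Poisson number of edges with mean $m=\Delta n/(2k^2)$. Call a coloring with equal classes *good* if every class spans at most $ym$ edges, and let $N$ count the good colorings. Since $kmI(y)=n\ln k$, Stirling's formula gives $\mathbb EN=e^{O(\ln n)}$.

**Second moment.** Two colorings with equal classes have a doubly stochastic overlap matrix $\rho_{ij}=\frac kn|V_i\cap V_j'|$. Put $r_i=\sum_j\rho_{ij}^2$ and $r_j'=\sum_i\rho_{ij}^2$. For $z_i,z'_j\in(0,1]$, the exponential Markov inequality bounds the probability that both are good by $e^{-mW}$, where
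$$
W=\sum_i(1-z_i+y\ln z_i)+\sum_j(1-z'_j+y\ln z'_j)-\sum_{i,j}\rho_{ij}^2(1-z_i)(1-z'_j).
$$
The last sum is at most $\frac12\sum_ir_i(1-z_i)^2+\frac12\sum_jr_j'(1-z'_j)^2$, which separates the variables. For $r\in[0,1]$ choose $z=y^{1/(1+r)}$. Integrating $s^r\le1-r(1-s)$ over $[z,1]$ gives
$$
1-z-\tfrac r2(1-z)^2+y\ln z\ge\frac{I(y)}{1+r}\ge I(y)\Big(1-\frac{\sqrt r}2\Big).
$$
Let $x$ be the average of the $2k$ numbers $\sqrt{r_i}$ and $\sqrt{r'_j}$. Both colorings are then good with probability at most $k^{-(2-x)n}$.

Consider a row or column of $\rho$ with squared norm $r$. Let $p$ be the total mass of its entries exceeding $(\ln k)^{-2}$. Then $\sqrt r\le p+1/\ln k$, and its entropy is at most
$$
\ln2+2\ln\ln k+(1-p)\ln k\le(1-\sqrt r)\ln k+2\ln\ln k+2.
$$
The entropy of $\rho/k$ equals $\ln k$ plus the average row entropy, and likewise for columns. So at most $k^{(2-x)n}e^{(2\ln\ln k+2)n}$ pairs have overlap $\rho$. There are $n^{O(1)}$ overlap matrices. For large $k$ and $n$ we conclude that
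$$
\Pr(Z\le ykm)\ge(\mathbb EN)^2/\mathbb EN^2\ge e^{-3n\ln\ln k}. \tag{10}
$$

**Concentration.** Write the multigraph as a union of $T=\lceil\Delta n/2\rceil$ independent, identically distributed Poisson pieces. Let $Z^{(i)}$ be the optimum without piece $i$. The difference $Z-Z^{(i)}$ is nonnegative. It is at most the number of edges of piece $i$ that are monochromatic in an optimal coloring for the other pieces. Given those pieces, this number is Poisson with mean at most $1/k$.

The Doob martingale increments of $Z$ are therefore $\xi_i-\mathbb E[\xi_i\mid\text{past}]$, where $\xi_i=\mathbb E[Z-Z^{(i)}\mid\text{first $i$ pieces}]$ is nonnegative and $\mathbb E[\xi_i^2\mid\text{past}]\le2/k$. So $\operatorname{Var}Z\le2T/k$. Using $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we also get
$$
\Pr(Z\le\mathbb EZ-s)\le e^{-ks^2/(4T)}.
$$
Comparison with (10) gives $\mathbb EZ\le ykm+\sqrt{12Tn\ln\ln k/k}$. By Chebyshev's inequality, w.h.p. $Z\le\mathbb EZ+o(n)$. Divide by $\Delta n/2$ and use $\Delta\ge2k\ln k$. ∎

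## C Proofs for the label-free loss

We argue along deterministic sequences of graphs. A *typical sequence* has $k\to\infty$ and $y(\beta)\to y\in(0,1]$. Its graphs satisfy (F2) and the bound of Proposition 1. They also satisfy (4) with $\varepsilon\to0$ and $\Lambda\to\infty$. In this appendix $o(1)$ refers to such a sequence. Note that $2k\ln k/\Delta\to I(y)$.

**Lemma 5.** *Along a typical sequence, suppose that embeddings $h$ satisfy $kP[K^2]\ge1-o(1)$. Then $kQ[K^2]\ge y-o(1)$. If also $kQ[\varphi(|K|)]\le y+o(1)$, where $\varphi$ satisfies (3), then $kP[K^2]\to1$ and $kP[K^4]\to1$.*

*Proof.* For both claims it suffices to treat subsequences on which $kQ[K^2]\le y+o(1)$. Taking $\theta\equiv-1$ in (4) shows that $kP[K^2]$ is bounded. Pass to a further subsequence on which the measures $kP[K^2>u]\,du$ and $kQ[K^2>u]\,du$ converge weakly on $[0,1]$, to $\mu$ and $\nu$. Their total masses satisfy $|\mu|\ge1$ and $|\nu|\le y$.

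By (4), every continuous $\theta$ satisfies
$$
F(\theta):=\int\theta\,d\nu-\int(e^\theta-1)\,d\mu\le I(y).
$$
On the other hand, $F(\ln y)=|\nu|\ln y+(1-y)|\mu|\ge I(y)$. So the constant function $\ln y$ maximizes $F$. Its first variation vanishes, which means $\nu=y\mu$. This forces $|\mu|=1$ and $|\nu|=y$, proving the first claim and $kP[K^2]\to1$.

Under the additional hypothesis, (3) gives $kQ[K^4]\to y$, that is, $\int2u\,d\nu=y$. Hence $kP[K^4]\to\int2u\,d\mu=1$. ∎

**Lemma 6.** *Let $k\to\infty$, and let $h$ take values in $\mathbb R^k$, with $o(n)$ zero vectors and all others of unit norm. If $kP[K^2]\to1$ and $kP[K^4]\to1$, then there are orthonormal bases with*
$$
\frac1n\sum_v\min_{i,\pm}\|h_v\pm q_i\|^2\to0.
$$

*Proof.* By (1), $\|k\Sigma-\mathrm{Id}\|_F^2=o(k)$. Put $r(v)=\frac kn\sum_wK(v,w)^2=\langle h_v,k\Sigma h_v\rangle$. Then
$$
\frac1n\sum_v\big|r(v)-\|h_v\|^2\big|\le\|k\Sigma-\mathrm{Id}\|_F\,\|\Sigma\|_F=o(1).
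$$
Also $kP[K^2\mathbf 1\{K^2<1-\gamma\}]\le kP[K^2-K^4]/\gamma$. So if $\gamma\to0$ slowly enough, all but $o(n)$ vertices are *regular*, meaning that
$$
|r(v)-1|\le\gamma,\qquad\frac kn\sum_wK(v,w)^2\,\mathbf 1\{K(v,w)^2<1-\gamma\}\le\gamma.
$$

The cap $\{w:K(v,w)^2\ge1-\gamma\}$ of a regular vertex has at least $(1-2\gamma)n/k$ elements. Take a maximal family $v_1,\dots,v_N$ of regular vertices with disjoint caps. Then $N\le k/(1-2\gamma)$.

The cap of every regular $v$ meets the cap of some $v_i$. Since the sine of the angle between lines is a metric, $K(v,v_i)^2\ge1-4\gamma$. Assign $v$ to such a class $i$. Because $r(v_i)\le1+\gamma$, each class has at most $(1+O(\gamma))n/k$ members. Discarding the classes with $i>k$ therefore loses $o(n)$ vertices.

Let $\tilde h_v$ be the nearer of $\pm h_{v_i}$ for $v$ in class $i$, and zero for unassigned $v$. The $k\times n$ matrices $h/\sqrt n$ and $\tilde h/\sqrt n$ are at Frobenius distance $o(1)$. The singular values $\lambda_i$ of the first satisfy
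$$
\sum_i(\lambda_i-k^{-1/2})^2\le\|k\Sigma-\mathrm{Id}\|_F^2/k=o(1).
$$
Ordered singular values are $1$-Lipschitz from the Frobenius norm to $\ell_2$ (Mirsky's inequality), so those of the second matrix are also within $o(1)$ of $k^{-1/2}$ in $\ell_2$.

Let $p_i$ be the fraction of vertices in class $i$. The $k\times k$ matrix with columns $\sqrt{p_i}\,h_{v_i}$, padded with zeros if necessary, has the same singular values as $\tilde h/\sqrt n$. Its polar decomposition gives an orthonormal basis with
$$
\sum_i\|\sqrt{p_i}\,h_{v_i}-k^{-1/2}q_i\|^2=o(1).
$$
The $i$th norm in this sum is at least $|\sqrt{p_i}-k^{-1/2}|$. Hence $\sum_ip_i\|h_{v_i}-q_i\|^2=o(1)$, and the lemma follows. ∎

*Proof of Theorem 2.* If the theorem failed for some $\varepsilon$, then Theorem 1, Proposition 1 and (F2) would give a typical sequence of counterexamples with $\delta\to0$. The limit $y$ is positive because $\beta\ge1+\varepsilon/2$. We show that no such sequence exists.

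**Upper bound.** Take an optimal coloring $c$ and set $h_v=e_{c(v)}$. Then $L_{\rm abs}(h)=\mathrm{OPT}_k$. Optimality under recoloring a single vertex gives $S_v\le d_v/k$. In (2), an atypical vertex has summand at most $\Delta/k$. Every other vertex has summand at most $(1+o(1))S_v/\Delta$. For either loss, (F2) and Proposition 1 now give
$$
L^\star\le(1+o(1))\mathrm{OPT}_k+\frac1{k\Delta}\le\frac{y+o(1)}k. \tag{11}
$$

**Trimming.** Let $h$ be any unit-norm embedding in $\mathbb R^k$ with $L(h)\le(y+o(1))/k$. We replace $o(n)$ of its vectors by zero to obtain $h'$, with kernel $K'$, such that
$$
Q[\varphi(|K'|)]\le(1+o(1))L(h). \tag{12}
$$
For $L_{\rm abs}$ take $h'=h$. For $L_\tau$, zero out the atypical vertices and those with $S_v>\Delta/\sqrt k$. The summand in (2) increases with $S_v$. A zeroed vertex that is not atypical therefore has summand at least $(1-o(1))/\sqrt k$, so there are $O(n/\sqrt k)$ such vertices. Every retained vertex has summand at least $(1-o(1))S_v/\Delta$, which proves (12).

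**Value and collapse.** By (1), $kP[K'^2]\ge1-o(1)$. Lemma 5, (3) and (12) give $L(h)\ge(y-o(1))/k$. Applied to a minimizer and combined with (11), this shows that $kL^\star\to y$ and $k\,\mathrm{OPT}_k\to y$, which is part 1.

Every $h$ in part 2 has $L(h)\le(y+o(1))/k$. Lemmas 5 and 6 apply to its trimming $h'$ and give a basis $q_1,\dots,q_k$.

**Decoding.** For some $\gamma\to0$ there is a set $S$ of $o(n)$ vertices, containing all the zeroed ones, outside which each $h_v$ is within $\gamma$ of some $s_vq_{c(v)}$. A monochromatic edge outside $S$ has $|K'|\ge1-2\gamma$. These edges contribute at most $Q[K'^2]/(1-2\gamma)^2\le(y+o(1))/k$ to $\mathrm{Mono}(c)$.

Color the vertices of $S$ one at a time, each with a color that is least frequent among its colored neighbors. At most a $1/k$ fraction of the edges meeting $S$ become monochromatic. By (F2), there are at most $2\Delta|S|+n=o(\Delta n)$ such edges. Thus
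$$
\mathrm{Mono}(c)\le\frac{y+o(1)}k=(1+o(1))\,\mathrm{OPT}_k.
$$
With arbitrary signs on $S$, the mean squared distance to the prototypes is at most $\gamma^2+4|S|/n=o(1)$. This proves part 2. ∎

*Proof of Theorem 3.* By (F1), w.h.p. $G$ has a proper coloring with $k'=\lceil(1-\varepsilon/4)k\rceil$ colors. Its $k-k'$ largest classes contain at least $\varepsilon n/5$ vertices. Give each of these classes its own coordinate plane, and give every other class its own coordinate axis. Within each plane, divide the class as evenly as possible between two unit vectors at angle $\pi/4$. All edges then join orthogonal vectors.

Two unit vectors that are each within $0.1$ of a signed basis vector have inner product within $0.2$ of $\{0,\pm1\}$. So for any basis, one of the two vectors in each plane is at distance at least $0.1$ from every $\pm q_i$. This accounts for at least $\varepsilon n/10-k$ vertices, which gives the bound for large $n$. ∎

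## D Proofs of the certificates

*Proof of Corollary 1.* For part 1, choose $\beta_0\in(1,3/2)$ with $y(\beta_0)\le\varepsilon/6$. There are three cases.

- If $\beta<1/2$, then w.h.p. $\mathrm{OPT}_k=0$ by (F1).
- If $1/2\le\beta\le\beta_0$, couple $G$ as a subgraph of the random graph with parameter $\beta_0$, whose average degree is at most $3\Delta$. For large $k$, Proposition 1 gives $\mathrm{OPT}_k\le3(y(\beta_0)+\varepsilon/6)/k\le\varepsilon/k$.
- If $\beta>\beta_0$, failure for arbitrarily large $k$ would give a typical sequence of counterexamples. Along it $kP[K^2]\ge1$, so Lemma 5 gives $kL_{\rm sq}(h)\ge y-o(1)$. But $k\,\mathrm{OPT}_k\le y+o(1)$, a contradiction.

For part 2, apply Theorem 1 with $k=\lfloor\Delta/\ln\Delta\rfloor$, $\theta\equiv-\lambda$, and error parameter $\varepsilon_1$. The hypothesis $L_{\rm sq}(h)\le\delta/k_{\rm eff}$ gives
$$
\frac{1-e^{-\lambda}-\lambda\delta-\varepsilon_1}{k_{\rm eff}}\le(1+\varepsilon_1)\frac{2\ln\Delta}\Delta .
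$$
For large $\Delta$, (F1) gives $\chi(G)\le(1+\varepsilon_1)\Delta/(2\ln\Delta)$ w.h.p. Choose $\lambda$ large, and then $\delta$ and $\varepsilon_1$ small, in terms of $\varepsilon$. ∎
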